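\documentclass[graybox]{svmult}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\PS}{S}
\DeclareMathOperator{\sw}{sw}

\begin{document}
\title*{Cutting Ribbon Graphs of Large Genus into Non-Crossing Multi-Annular Pairings and Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Cutting Ribbon Graphs of Large Genus}
\institute{}
\maketitle

\abstract{
Rahman, Munoz George, and Mingo showed that one cut of the cycle $(1,\ldots,n)$ makes any genus one pairing non-crossing on two circles. We prove that, as the genus $g$ grows, the worst case requires $(3+o(1))g$ circles for pairings with $n\ge12g-6$, and $(4+o(1))g$ circles for permutations with $n\ge4g$. If their Klein bottle surgery is also allowed, ribbon graphs of Euler genus $k$ require $(1+o(1))k$ surgeries in the worst case.
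}

\section{Introduction}

The moments of the classical random matrix ensembles have expansions in the inverse matrix size $1/N$ whose coefficients count ribbon graphs by genus \cite{HZ86,LZ04}. Free probability works instead with planar objects, namely non-crossing permutations on a disk, an annulus \cite{MN04}, or a multi-annulus \cite{CMSS07}. It is natural to ask how much of the genus expansion can be expressed in this planar language.

Mingo \cite{Min19} expressed the $1/N$ correction for the Gaussian orthogonal ensemble (GOE) through non-crossing annular pairings. Rahman, Munoz George, and Mingo \cite{RMM25} went on to order $1/N^2$, treating also the Gaussian unitary ensemble (GUE) and the Laguerre ensembles. Their method keeps the pairing and performs surgery on the cycle $1_n=(1,\ldots,n)$ representing the trace. On the torus, one cut splits $1_n$ into two circles on which the pairing is non-crossing. On the Klein bottle, one twisted surgery suffices. They point to the multi-annulus as the relevant setting for higher orders and leave open the effect of gluing on further tori.

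One might hope that each torus costs one more cut, so that genus $g$ leads to $g+1$ circles. In this paper, we determine the true cost to leading order as $g\to\infty$. For sufficiently high moments, the worst case is $3g$ circles for the GUE and $4g$ circles for the Laguerre unitary ensemble (LUE). Both constants come from one formula, valid for almost every permutation of large genus: the number of circles needed is $2g$ plus a decycling number of the dual map, up to an error $\mathrm{O}(g/\log g)$.

We fix notation in \S\ref{s1.1}, then state the results and discuss related work in \S\ref{s1.2}. Section \ref{s2} contains the upper bounds and Section \ref{s3} the lower bounds. Section \ref{s4} applies them to the matrix ensembles and gives explicit examples.

\subsection{Matrix Moments and Bipartite Maps} \label{s1.1}

We compose permutations of $[n]=\{1,\ldots,n\}$ from right to left. We write $\#(\pi)$ for the number of cycles of $\pi\in\PS_n$ and $|\pi|=n-\#(\pi)$ for the least number of transpositions with product $\pi$. The partition of $[n]$ into orbits of $\langle\pi,\sigma\rangle$ is denoted $\pi\vee\sigma$.

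\begin{definition}[Genus and the non-crossing property]
The \textit{genus} $g(\pi,\sigma)$ of $\pi,\sigma\in\PS_n$ is the non-negative integer given by
\begin{equation} \label{euler}
\#(\pi)+\#(\sigma)+\#(\pi^{-1}\sigma)=n+2\#(\pi\vee\sigma)-2g(\pi,\sigma).
\end{equation}
We write $\pi\in\NC(\sigma)$ if $\#(\pi\vee\sigma)=1$ and $g(\pi,\sigma)=0$. Then $\pi$ is \textit{non-crossing} on the multi-annulus whose circles are the cycles of $\sigma$. We set $\NC(n):=\NC(1_n)$ and call $g(\pi,1_n)$ the genus of $\pi$.
\end{definition}

As in \cite{RMM25}, let $a_g(n)$ be the set of genus $g$ pairings of $[n]$ and $\widehat a_{g,p}(n)$ the set of genus $g$ permutations of $[n]$ with $p$ cycles. For a suitably scaled $N\times N$ GUE matrix $H$ and $(M,N)$ LUE matrix $W$,
\begin{equation*}
\frac1N\mathbb E\Tr H^n=\sum_g\frac{|a_g(n)|}{N^{2g}},\qquad
\frac1N\mathbb E\Tr W^n=\sum_{g,p}\left(\frac MN\right)^p\frac{|\widehat a_{g,p}(n)|}{N^{2g}}.
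\end{equation*}

For $A\subseteq[n]$, let $\pi|_A$ be obtained by erasing the labels outside $A$ from the cycles of $\pi$. When convenient, we identify $A$ with $[|A|]$ in increasing order. We use the following standard facts \cite{Bia97,LZ04}.
\begin{enumerate}
\item[(F1)] Multiplication by $(a,b)$ splits a cycle containing both $a$ and $b$, separating them. If $a$ and $b$ lie in different cycles, it merges those cycles.
\item[(F2)] $\NC(n)$ consists of the permutations whose cycles are cyclically increasing and form a non-crossing partition. It has at most $4^n$ elements and is preserved by $\sigma\mapsto\sigma^{-1}1_n$.
\item[(F3)] If $\kappa$ fixes every label outside $S$, then $(\psi\kappa)|_S=\psi|_S\,\kappa|_S$, and $\psi\kappa$ and $\psi$ have the same cycles disjoint from $S$.
\item[(F4)] A pair $(\pi,\sigma)$ defines a bipartite map of total genus $g(\pi,\sigma)$ with edge set $[n]$. Its vertices are the cycles of $\pi$ and $\sigma$, and its faces are the cycles of $\pi^{-1}\sigma$. Erasing a label deletes an edge. This never raises the genus, and it lowers the number of faces by at most one. The genus is preserved if the edge ends in a leaf or separates two distinct faces.
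\item[(F5)] We have $\sum_{\rho\in\PS_n}x^{\#(\rho)}=x(x+1)\cdots(x+n-1)$. In particular, at most $2^nn^j$ permutations satisfy $|\rho|\le j$.
\end{enumerate}

\begin{definition}[Dual map and decycling number]
Let $G(\pi,\sigma)$ be the bipartite map with edge set $[n]$ whose white vertices, black vertices, and faces are the cycles of $\pi$, $\pi^{-1}\sigma$, and $\sigma$, respectively. The \textit{dual map} of $\pi$ is $G_\pi:=G(\pi,1_n)$. The \textit{decycling number} $\nabla(\pi)$ is the least number of black vertices whose deletion from $G_\pi$ leaves a forest.
\end{definition}

Throughout, we write $\phi:=\pi^{-1}1_n$. If $\pi$ has genus $g$, then $G_\pi$ has one face and cycle rank $2g$. We let $C(\lambda,\mu)$ be the set of $\pi\in\PS_n$ such that $\pi$ and $\phi$ have cycle types $\lambda$ and $\mu$. Its elements all have the same genus. They correspond to the edge-rooted one-face bicoloured maps with white degrees $\lambda$ and black degrees $\mu$, and we call $(\lambda,\mu)$ the \textit{type} of such a map.

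\subsection{Cuts, Switches, and the Main Results} \label{s1.2}

A \textit{cut} replaces $\sigma$ by $\sigma(a,b)$, where $a\ne b$ lie in the same cycle of $\sigma$. The permutations that can be reached from $1_n$ by cuts are exactly those of $\NC(n)$.

\begin{definition}[Circle number and surgery number]
For $\pi\in\PS_n$, define
\begin{align*}
c(\pi)&:=\min\{\#(\sigma)\mid\sigma\in\NC(n),\ \pi\in\NC(\sigma)\},\\
d(\pi)&:=\min\{|\sigma^{-1}1_n|\mid\sigma\in\PS_n,\ \pi\in\NC(\sigma)\}.
\end{align*}
\end{definition}

Thus, $c(\pi)$ is the number of circles needed when we may only cut, and $d(\pi)$ is the number of surgeries needed when we may also merge circles. A transposition raises the left-hand side of \eqref{euler} by at most two, so in genus $g$,
\begin{equation*}
g\le d(\pi)\le c(\pi)-1.
\end{equation*}
By \cite[Prop.~6]{RMM25}, both are equalities on $a_1(n)$. Our main result shows that they are far from equalities in large genus. Logarithms are to base two, and $K$ denotes an absolute constant.

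\begin{theorem}[Cost of a planar description] \label{thm1}
Let $g\ge2$.
\begin{enumerate}
\item Every permutation $\pi$ of genus $g$ satisfies
\begin{equation*}
c(\pi)\le2g+\nabla(\pi)+1-\sqrt{2g+\nabla(\pi)},\qquad d(\pi)\le2g.
\end{equation*}
\item In every class $C(\lambda,\mu)$ of genus $g$, all but a fraction at most $2^{-g}$ of the elements satisfy
\begin{equation*}
c(\pi)\ge2g+\nabla(\pi)-\frac{Kg}{\log g},\qquad d(\pi)\ge2g-\frac{Kg}{\log g}.
\end{equation*}
\end{enumerate}
\end{theorem}

The error terms do not depend on $n$. Evaluating $\nabla$ gives the sharp constants.

\begin{theorem}[GUE and LUE] \label{thm2}
Let $g\ge2$.
\begin{enumerate}
\item For even $n\ge12g-6$,
\begin{equation*}
3g-\frac{Kg}{\log g}\le\max_{\pi\in a_g(n)}c(\pi)\le3g+1-\sqrt{3g}.
\end{equation*}
Moreover, if $g\to\infty$, $n/g\to\infty$, and $\pi$ is uniform in $a_g(n)$, then $c(\pi)/g\to3$ in probability.
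\item For $n\ge4g$ and $1\le p\le n-4g+1$,
\begin{equation*}
4g-\frac{Kg}{\log g}\le\max_{\pi\in\widehat a_{g,p}(n)}c(\pi)\le4g+1-2\sqrt g.
\end{equation*}
\end{enumerate}
\end{theorem}

For the GOE, we work on $\pm[n]$ with
\begin{equation*}
\tau_0=(1,-1)\cdots(n,-n),\qquad\tau_2=(-1,2)(-2,3)\cdots(-n,1).
\end{equation*}
A ribbon graph is a pairing $\tau_1$ of $\pm[n]$ that commutes with $\tau_0$ and shares no pair with it. Its Euler genus $k$ is given by $\#(\tau_2\tau_1)=n+2-2k$. A pair of $\tau_1$ inside $[n]$ represents a twisted ribbon. The graphs having such a pair form the set $b_k(n)$, and the others are identified with the elements of $a_{k/2}(n)$.

\begin{definition}[Switches]
A \textit{switch} replaces a pairing $\tau$ of $\pm[n]$ by $(a,b)\tau(a,b)$. Let $\sw(\tau_1)$ be the least number of switches taking $\tau_2$ to a pairing $\tau$ with $g(\tau_1\tau_0,\tau\tau_0)=0$.
\end{definition}

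If $\sigma\in\PS_n$ is encoded by the pairs $(-x,\sigma(x))$, then $\sigma\mapsto\sigma(a,b)$ is the switch by $(-a,-b)$. The Klein bottle annulus of \cite[Def.~9]{RMM25} arises from the switch by $(u,1-v)$. Thus, the constructions of \cite{RMM25} use one switch for Euler genus two. This rate cannot be maintained.

\begin{theorem}[GOE] \label{thm3}
Let $k\ge2$. Every ribbon graph of Euler genus $k$ satisfies $\sw(\tau_1)\le k$. All but a fraction at most $2^{-k}$ of the elements of $b_k(2k)$ satisfy $\sw(\tau_1)\ge k-Kk/\log k$. For even $k$, the same holds in $a_{k/2}(2k)$.
\end{theorem}

Our constant $K$ is large, so we also give explicit examples in \S\ref{s4.3}. They show that $g+1$ circles can fail for a permutation of genus $2$ and for a pairing of genus $10$. We do not determine the least such genus for pairings, nor the exact order of the second term in Theorem \ref{thm2}. Our lower bounds concern the surgeries defined above and do not exclude planar encodings of other kinds.

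Several ingredients are known. The slicing in Lemma \ref{slice} is that of Chapuy's trisections \cite{Cha11} and Christie's block-interchanges \cite{Chr96}, so we do not claim the bound $d(\pi)\le2g$ as new. Lemma \ref{nabla} also follows from Xuong's theorem \cite{Xuo79}. Cuts appear as refinements of hypermaps, for which see \cite{CH21}. For plane graphs, Gronemann, N\"ollenburg, and Villedieu \cite{GNV23} relate splitting vertices until the graph is outerplanar to decycling its dual. Our square root saving parallels a bound for matchings that are non-crossing in two cyclic orders \cite{AAM21}. The lower bounds, which to our knowledge are new, follow a strategy used by Guth, Parlier, and Young \cite{GPY11} for pants decompositions: one counts the surfaces admitting an economical decomposition. Here a direct count gives only the constant $2$. The constants $3$ and $4$ require the structure of an optimal cut, found in \S\ref{s3.1}.

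\section{Cutting a Ribbon Graph Down to a Multi-Annulus} \label{s2}

We first record three operations, all of which are needed again for the lower bounds.

\subsection{Erasing, Merging, and Slicing}

\begin{lemma}[Erasing labels] \label{erase}
For $\pi\in\PS_n$ and non-empty $A\subseteq[n]$, we have $c(\pi|_A)\le c(\pi)\le n$ and $d(\pi|_A)\le d(\pi)$.
\end{lemma}
\begin{proof}
We claim that, in the definitions of $c$ and $d$, the condition $\pi\in\NC(\sigma)$ may be weakened to $g(\pi,\sigma)=0$. Suppose that $\#(\pi\vee\sigma)>1$ and put $\kappa=\sigma^{-1}1_n$. As $\sigma\kappa$ is transitive, some $a$ and $b=\kappa(a)$ lie in different blocks of $\pi\vee\sigma$. Replacing $\sigma$ by $\sigma(a,b)$ lowers each of $\#(\sigma)$, $\#(\pi^{-1}\sigma)$, $\#(\pi\vee\sigma)$, and $|\kappa|$ by one. It therefore preserves $g(\pi,\sigma)$ and $g(\sigma,1_n)$. Iterating proves the claim, and taking $\sigma$ to be the identity gives $c(\pi)\le n$.

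By (F4), erasing a label from $\pi$, $\sigma$, and $1_n$ raises none of $g(\pi,\sigma)$, $g(\sigma,1_n)$, $\#(\sigma)$, and $|\sigma^{-1}1_n|$. The lemma follows.
\end{proof}

\begin{lemma}[Merging circles] \label{merge}
Let $\sigma\in\NC(n)$ and $\pi\in\NC(\sigma)$. Suppose that $a\ne b$ share a cycle of $\kappa=\sigma^{-1}1_n$ and a cycle of $\psi=\pi^{-1}\sigma$. Then $\sigma'=\sigma(a,b)$ satisfies $\sigma'\in\NC(n)$, $\pi\in\NC(\sigma')$, and $\#(\sigma')=\#(\sigma)-1$.
\end{lemma}
\begin{proof}
The permutations $\kappa$ and $\psi$ become $(a,b)\kappa$ and $\psi(a,b)$, so each gains a cycle. As $g(\sigma',1_n)\ge0$, equation \eqref{euler} forces $\#(\sigma')=\#(\sigma)-1$ and $\sigma'\in\NC(n)$. Merging cycles of $\sigma$ preserves transitivity, so \eqref{euler} also gives $\pi\in\NC(\sigma')$.
\end{proof}

\begin{lemma}[Slicing] \label{slice}
Let $\alpha,\beta\in\PS_m$, $f=\#(\alpha)$, $q=\#(\alpha\vee\beta)$, and $h=g(\beta,\alpha)$. There is a permutation $\alpha'$, with one cycle on each block of $\alpha\vee\beta$, such that
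\begin{equation*}
g(\beta,\alpha')=0,\qquad|\alpha^{-1}\alpha'|\le2h+f-q.
\end{equation*}
Consequently, for given $\alpha$, $q$, and $h$, there are at most $8^mm^{2h+f-q}$ choices of $\beta$.
\end{lemma}
\begin{proof}
We construct $\alpha'$ block by block, so assume that $q=1$. Put $\theta=\beta^{-1}\alpha$. If $f>1$, transitivity gives $a$ and $b=\theta(a)$ in different cycles of $\alpha$. Replacing $\alpha$ by $\alpha(a,b)$ merges two of its cycles and splits one of $\theta$, so it preserves $h$. After $f-1$ steps and a relabelling, $\alpha=1_m$.

Now $\theta$ has genus $h$, because $\theta^{-1}\alpha$ is conjugate to $\beta$. If $h>0$, then by (F2) one of the following holds:
\begin{enumerate}
\item There are $x_1<x_2<x_3$ on which $\theta$ restricts to $(x_1,x_3,x_2)$. Put $\rho=(x_1,x_2,x_3)$.
\item There are $x_1<x_2<x_3<x_4$ on which $\theta$ restricts to $(x_1,x_3)(x_2,x_4)$. Put $\rho=(x_1,x_3)(x_2,x_4)$.
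\end{enumerate}
In both cases $|\rho|=2$. By (F3), $\alpha\rho$ is a single cycle and $\#(\theta\rho)=\#(\theta)+2$. Replacing $\alpha$ by $\alpha\rho$ thus lowers the genus by one, and $h$ such steps produce $\alpha'$.

For the count, (F5) leaves at most $2^mm^{2h+f-q}$ choices of $\alpha'$. As $\beta$ is non-crossing on each cycle of $\alpha'$, (F2) then leaves at most $4^m$ choices of $\beta$.
\end{proof}

Taking $(\beta,\alpha)=(\pi,1_n)$ gives $d(\pi)\le2g$. The same procedure bounds $\nabla$.

\begin{lemma}[Decycling] \label{nabla}
If $\pi$ has genus $g$, then $\nabla(\pi)\le2g$. If $\pi$ is also a pairing, then $\nabla(\pi)\le g$.
\end{lemma}
\begin{proof}
Deleting a black vertex on a cycle lowers the cycle rank, which gives the first bound.

For a pairing, $\phi(i)=\pi(i+1)\le i$ holds for exactly $n/2$ values $i<n$, and also $\phi(n)\le n$. A cyclically increasing cycle contains exactly one $i$ with $\phi(i)\le i$. Since $\#(\phi)=n/2+1-2g$, some cycle is not increasing when $g>0$. Hence, we may use the first case at every step of the previous proof, and each step splits just one black vertex. After $g$ steps, the map $G(\pi,\alpha')$ is a tree. Deleting from $G_\pi$ the at most $g$ vertices that were split leaves a subgraph of this tree.
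\end{proof}

\subsection{Cutting along a Decycling Set}

Topologically, the black vertices of $G_\pi$ are the boundaries of the ribbon graph, and a decycling set is a family of boundaries that detects all of its handles. We cut $1_n$ into intervals at suitable corners of these boundaries, then merge intervals for as long as possible. The following proposition completes the proof of Theorem \ref{thm1}(1).

\begin{proposition}[Upper bound for $c(\pi)$]
If $\pi\in\PS_n$ has genus $g\ge1$, then $c(\pi)\le2g+\nabla(\pi)+1-\sqrt{2g+\nabla(\pi)}$.
\end{proposition}
\begin{proof}
Let $T$ be a decycling set of $\nabla(\pi)$ cycles of $\phi$. Write $\phi=\phi'\phi_T$, where $\phi_T$ is the product of the cycles in $T$. We proceed in four steps.
\begin{enumerate}
\item The bipartite map with vertex permutations $\pi,\phi'$ is $G_\pi$ with the vertices of $T$ split into leaves. It is a forest, so it has one face per component, and hence $|\pi\phi'|=|\pi|+|\phi'|$. As $1_n\phi_T^{-1}=\pi\phi'$, equation \eqref{euler} gives
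\begin{equation*}
2g(\phi_T,1_n)=|\phi_T|+|\pi\phi'|-(n-1)=|\phi|+|\pi|-(n-1)=2g.
\end{equation*}
\item Let $S$ be the union of the cycles in $T$. By (F4), the map of the pair $(\phi|_S,1_n|_S)$ has genus $g$. While it has more than one face, erase from $S$ a label whose edge separates two distinct faces. This preserves the genus. We end with a set $S$ for which $\phi|_S(1_n|_S)^{-1}$ is a single cycle. With $t=\#(\phi|_S)\le\nabla(\pi)$, equation \eqref{euler} gives $m:=|S|=2g+t$.
\item Let $\kappa$ be $1_n|_S$, extended by the identity, and put $\sigma=1_n\kappa^{-1}$. By (F3), $\sigma$ has $m$ cycles, each meeting $S$, so $\sigma\in\NC(n)$. Likewise, $\psi=\pi^{-1}\sigma=\phi\kappa^{-1}$ has $\#(\phi)-t+1$ cycles, one of which contains $S$. Thus, $\langle\pi,\sigma\rangle$ is transitive and
\begin{equation*}
\#(\pi)+\#(\sigma)+\#(\psi)=(n+1-2g)+m-t+1=n+2.
\end{equation*}
Hence, $\pi\in\NC(\sigma)$.
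\item Apply Lemma \ref{merge} to pairs $a,b\in S$ for as long as possible, say $j$ times. Then $S$ meets exactly $j+1$ cycles of the resulting $\kappa$ and $j+1$ cycles of the resulting $\psi$. No two labels of $S$ share both cycles, so $m\le(j+1)^2$.
\end{enumerate}
Therefore, $c(\pi)\le m-j\le m+1-\sqrt m$. The right-hand side increases with $m$, and $m\le2g+\nabla(\pi)$.
\end{proof}

\section{Lower Bounds for Typical Permutations} \label{s3}

Throughout this section, $g\ge1$ and $s\ge0$. Call a genus $g$ permutation \textit{$s$-exceptional} if
\begin{equation*}
c(\pi)\le2g+\nabla(\pi)-s\quad\textrm{or}\quad d(\pi)\le2g-s.
\end{equation*}
We show that an exceptional permutation can be recovered from a planar object and little extra data. This makes such permutations rare when $n=\mathrm{O}(g)$. We then reduce general $n$ to that case.

\subsection{The Structure of an Optimal Cut} \label{s3.1}

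A system of cuts destroys some boundaries of the ribbon graph and creates new ones. If it creates few, the destroyed boundaries nearly form a decycling set, so the system must be large. If it creates many, the cuts form a map of reduced genus, which is cheaper to describe.

\begin{lemma}[Optimal cuts] \label{optimal}
Let $\pi$ have genus $g$ and let $\sigma$ attain $c(\pi)$. Put $\kappa=\sigma^{-1}1_n$ and $\psi=\pi^{-1}\sigma$, and let $S$ be the set of labels moved by $\kappa$. Define
\begin{gather*}
\alpha=\psi|_S,\qquad\beta=\phi|_S,\\
f=\#(\alpha),\quad t=\#(\beta),\quad q=\#(\alpha\vee\beta),\quad h=g(\beta,\alpha).
\end{gather*}
Then $\beta=\alpha\,\kappa|_S$, and
\begin{align}
c(\pi)-1=|\kappa|&=2g+t-f, \label{o1}\\
g&=h+f-q, \label{o2}\\
q&\le f/2, \label{o3}\\
\nabla(\pi)&\le t+f-1. \label{o4}
\end{align}
\end{lemma}
\begin{proof}
The set $S$ is non-empty because $g\ge1$. As $\phi=\psi\kappa$, (F3) gives $\beta=\alpha\,\kappa|_S$ and $\#(\psi)-\#(\phi)=f-t$. We check the four statements in turn.
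\begin{enumerate}
\item Since $\sigma\in\NC(n)$, we have $\#(\sigma)=|\kappa|+1$. Subtracting \eqref{euler} for $(\pi,1_n)$ from \eqref{euler} for $(\pi,\sigma)$ gives $|\kappa|+f-t=2g$.
\item Equation \eqref{euler} for $(\beta,\alpha)$ reads $t+f+|S|-|\kappa|=|S|+2q-2h$. Substituting \eqref{o1} gives \eqref{o2}.
\item Each block of $\alpha\vee\beta$ contains two labels $a$ and $\kappa(a)\ne a$. By Lemma \ref{merge} and the minimality of $\#(\sigma)$, these lie in different cycles of $\psi$. Each block therefore contains at least two cycles of $\alpha$.
\item Let $T$ be the set of $t$ black vertices of $G_\pi$ that meet $S$. Let $F$ be the set of $f$ black vertices of the planar map $G'=G(\pi,\sigma)$ that meet $S$. By (F3), $G_\pi-T=G'-F$. Every cycle of $\sigma$ meets $S$, as it would otherwise be a cycle of $1_n$. Thus, every face of $G'$ is incident with a vertex of $F$, and so every face of the plane graph $G'-F$ contains a vertex of $F$. This graph then has at most $f$ faces, so its cycle rank is at most $f-1$. Deleting at most $f-1$ further black vertices leaves a forest.
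\end{enumerate}
\end{proof}

\subsection{Counting Exceptional Permutations}

\begin{proposition}[Exceptional permutations] \label{count}
At most $2^{11n}n^{2g-s/4}$ permutations of $[n]$ of genus $g$ are $s$-exceptional.
\end{proposition}
\begin{proof}
By Lemma \ref{slice} and (F5), the number of pairs $(\pi,\sigma)$ with $\pi\in\NC(\sigma)$ is at most
\begin{equation*}
\sum_{\sigma\in\PS_n}8^nn^{\#(\sigma)-1}=8^n\frac{(2n-1)!}{n!}\le2^{5n}(n-1)!.
\end{equation*}
For each exceptional $\pi$, choose $\sigma$ attaining $c(\pi)$ or $d(\pi)$, whichever makes $\pi$ exceptional. Conjugate $(\pi,\sigma,1_n)$ by each of the $(n-1)!$ permutations fixing $1$. All resulting triples are distinct, since the third entry determines the conjugating permutation. It therefore suffices to show that a fixed non-crossing pair $(\pi,\sigma)$ occurs in at most $2^{6n}n^{2g-s/4}$ of these triples $(\pi,\sigma,\sigma\kappa)$. There are two cases.
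\begin{enumerate}
\item For triples arising from $d$, we have $|\kappa|\le2g-s$. This leaves at most $2^nn^{2g-s}$ choices of $\kappa$.
\item For triples arising from $c$, we use Lemma \ref{optimal}, whose parameters are unaffected by conjugation. Equations \eqref{o1} and \eqref{o4} give $c\ge2g+\nabla-2f+2$, so $f\ge s/2$. Then \eqref{o2} and \eqref{o3} give
\begin{equation*}
2h+f-q=2g-(f-q)\le2g-f/2\le2g-s/4.
\end{equation*}
There are at most $4^n$ choices of $S$ and $q$. Together with $(\pi,\sigma)$, they determine $\alpha$, $f$, and $h$. Lemma \ref{slice} leaves at most $8^nn^{2g-s/4}$ choices of $\beta$, and $\kappa$ is determined by $\kappa|_S=\alpha^{-1}\beta$.
\end{enumerate}
As $2^n+2^{5n}\le2^{6n}$, the proposition follows.
\end{proof}

\begin{lemma}[Size of a class] \label{class}
A non-empty class $C(\lambda,\mu)\subseteq\PS_n$ of genus $g$ has at least $2^{-6n}n^{2g}$ elements.
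\end{lemma}
\begin{proof}
Let $\lambda$ and $\mu$ have $\ell$ and $\ell'$ parts, so that $\ell+\ell'=n+1-2g$. The Goupil--Schaeffer formula \cite{GS98} states that
\begin{equation} \label{GS}
|C(\lambda,\mu)|=\frac{n}{4^gz_\lambda z_\mu}\sum_{g_1+g_2=g}(\ell+2g_1-1)!\,(\ell'+2g_2-1)!\,P_{g_1}(\lambda)P_{g_2}(\mu).
\end{equation}
Here, $z_\lambda$ is the order of the centraliser of a permutation of type $\lambda$, and
\begin{equation*}
P_j(\lambda)=\sum_{\substack{i_1,\ldots,i_\ell\ge0\\i_1+\cdots+i_\ell=j}}\ \prod_{r=1}^{\ell}\binom{\lambda_r}{2i_r+1}.
\end{equation*}
Some term has $P_{g_1}(\lambda)P_{g_2}(\mu)\ge1$. Since $z_\lambda\le\ell!\,2^{n-\ell}\le(\ell-1)!\,2^n$, we have $(\ell+2g_1-1)!/z_\lambda\ge2^{-n}(2g_1)!$, and likewise for $\mu$. Moreover,
\begin{equation*}
(2g_1)!\,(2g_2)!\ge4^{-g}(2g)!\ge4^{-g}\mathrm e^{-n}n^{2g}.
\end{equation*}
As $2g\le n$, that term contributes at least $(16\mathrm e)^{-n}n^{2g}\ge2^{-6n}n^{2g}$.
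\end{proof}

\subsection{Moments of Arbitrary Order}

The factors exponential in $n$ are harmless only when $n=\mathrm{O}(g)$. To remove this restriction, we use a bicoloured form of the usual core decomposition \cite{CMS09,CKM21}. Changing the root of $G_\pi$ conjugates $\pi$ by a power of $1_n$, so $c$, $d$, and $\nabla$ depend only on the unrooted map.

\begin{definition}[Core and reduction]
The \textit{core} of $G_\pi$ is obtained by repeatedly deleting leaves. It is a union of \textit{chains}, which are paths, possibly closed, whose ends have degree at least three and whose interior vertices have degree two. The \textit{reduction} of $G_\pi$ is obtained by shortening each chain by an even number of edges, to length one or two.
\end{definition}

A core with $e$ chains has $e+1-2g$ vertices of degree at least three, so $e\le6g-3$. The reduction is thus a map $G_{\pi_0}$ of genus $g$ with $n_0$ edges, where $2g<n_0\le12g-6$.

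\begin{lemma}[Reduction] \label{reduce}
If $\pi$ is $s$-exceptional, then so is its reduction. If $\pi$ is uniform in a class $C(\lambda,\mu)$ of genus $g$, then its reduction equals any given unrooted map with $n_0$ edges with probability at most $2^{8n_0}n_0^{-2g}$.
\end{lemma}
\begin{proof}
A chain of length at least three is shortened by contracting the two edges at an interior white vertex. Like the deletion of a leaf, this erases labels from the white vertices and from the face, preserving the order of the other labels. Hence, $\pi_0=\pi|_A$ for some $A$, and Lemma \ref{erase} gives $c(\pi_0)\le c(\pi)$ and $d(\pi_0)\le d(\pi)$. The core is a subdivision of $G_{\pi_0}$, so $\nabla(\pi)\le\nabla(\pi_0)$. This proves the first claim.

For the second, call an unrooted map \textit{marked} if one oriented chain of its core is distinguished. A marked map has no non-trivial automorphisms, and its chains are canonically ordered along the face. Mark $G_\pi$ uniformly at random, and observe the following.
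\begin{enumerate}
\item The type $(\lambda',\mu')$ of a core with $n'$ edges determines its number of chains $e$, which is $n'$ minus the number of vertices of degree two. The number of marked cores of this type is
\begin{equation*}
\mathcal M(\lambda',\mu')=\frac{2e}{n'}\,|C(\lambda',\mu')|.
\end{equation*}
\item Given its type, the marked core of $G_\pi$ is uniform. Indeed, each marked map of type $(\lambda,\mu)$ with $e$ chains has probability $n/(2e|C(\lambda,\mu)|)$. The number of ways to graft trees into the corners of a marked core and reach type $(\lambda,\mu)$ depends only on the type of that core.
\item Condition on the core type $(\lambda',\mu')$, and let $R$ be a possible marked reduction, of type $(\lambda_0,\mu_0)$ with $n_0$ edges. Put $j=(n'-n_0)/2$. The marked cores of type $(\lambda',\mu')$ that reduce to $R$ arise by lengthening its chains by even amounts with sum $2j$. There are $B=\binom{e+j-1}{j}$ of them.
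\item Every marked map of type $(\lambda_0,\mu_0)$, reduced or not, can be lengthened in $B$ ways to a marked core of type $(\lambda',\mu')$. The lengthening can be undone once the original chain lengths are known, and these form a composition of $n_0$. Therefore,
\begin{equation*}
\mathcal M(\lambda',\mu')\ge2^{-n_0}B\,\mathcal M(\lambda_0,\mu_0).
\end{equation*}
\end{enumerate}
The conditional probability of $R$ is thus at most $2^{n_0}/\mathcal M(\lambda_0,\mu_0)$. Summing over the at most $2e$ markings of the underlying map gives at most $n_02^{n_0}/|C(\lambda_0,\mu_0)|$. This bound holds for every core type, and Lemma \ref{class} completes the proof.
\end{proof}

\begin{proof}[of Theorem \ref{thm1}(2)]
By Lemma \ref{reduce} and Proposition \ref{count}, a uniform element of $C(\lambda,\mu)$ is $s$-exceptional with probability at most
\begin{equation*}
\sum_{n_0=2g+1}^{12g-6}2^{11n_0}n_0^{2g-s/4}\cdot2^{8n_0}n_0^{-2g}\le2^{228g}g^{-s/4}.
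\end{equation*}
The right-hand side equals $2^{-g}$ when $s=916g/\log g$.
\end{proof}

\section{Corrections to the Moments of the Gaussian and Laguerre Ensembles} \label{s4}

\subsection{Order $1/N^{2g}$ Corrections to the GUE and LUE Moments}

Deleting a vertex of degree $r\ge1$ lowers the cycle rank by at most $r-1$. The most expensive ribbon graphs are therefore those with short boundaries. For pairings, the extreme case is that of triangles. For permutations, every black vertex may have degree two. This accounts for the difference between the two ensembles.

\begin{proof}[of Theorem \ref{thm2}]
The upper bounds follow from Theorem \ref{thm1}(1) and Lemma \ref{nabla}. Three claims remain.
\begin{enumerate}
\item The class $C(2^{6g-3},3^{4g-2})\subseteq a_g(12g-6)$ is non-empty, by the term $g_2=g$ of \eqref{GS}. Its black vertices have degree three, so $\nabla\ge g$ throughout. Theorem \ref{thm1}(2) gives an element with $c\ge3g-Kg/\log g$. Appending pairs $(i,i+1)$ preserves the genus and, by Lemma \ref{erase}, does not lower $c$. This covers every even $n\ge12g-6$.
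\item Let $\pi$ be uniform in $a_g(n)$, which is a disjoint union of classes. By Theorem \ref{thm1} and Lemma \ref{nabla}, it suffices to prove that $\nabla(\pi)\ge g-o(g)$ in probability. Let $D$ be the sum of $\deg(v)-3$ over the vertices of the core of degree at least three. Deleting a decycling set from the core shows that $2g\le2\nabla(\pi)+D$. With its white vertices suppressed, $G_\pi$ is a uniform rooted one-face map of genus $g$ with $n/2$ edges. For such maps, when $g\to\infty$ and $n/g\to\infty$, it follows from \cite[Thm.~1]{CKM21} that $D/(1+\sqrt{g^3/n})$ is bounded in probability. Hence, $D/g\to0$ in probability.
\item The class $C((4g),2^{2g})\subseteq\widehat a_{g,1}(4g)$ is non-empty, by the term $g_1=g$ of \eqref{GS}. Its black vertices have degree two, so $\nabla=2g$ throughout, and some element has $c\ge4g-Kg/\log g$. Attach $p-1$ white leaves and $n-4g-p+1$ black leaves to its dual map. The result lies in $\widehat a_{g,p}(n)$, and Lemma \ref{erase} again shows that $c$ has not decreased.
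\end{enumerate}
\end{proof}

\subsection{Order $1/N^k$ Corrections to the GOE Moments}

The pair $(\tau_1\tau_0,\tau\tau_0)$ describes the orientation double cover of the possibly disconnected map $(\tau_0,\tau_1,\tau)$. It has genus zero exactly when every component of that map lies on a sphere or a projective plane.

\begin{proof}[of Theorem \ref{thm3}]
For the upper bound, suppose that $\tau_1(u)=v$ with $u,v\in[n]$. Apply the switch of \cite{RMM25}, which replaces the pairs of $\tau_2$ containing $u$ and $v$ by $(u,v)$ and $(\tau_2(u),\tau_2(v))$. It reverses an arc of the polygon, so there is still one vertex. It also splits off $\{u,v\}$ as a new boundary, so the Euler genus drops by one. Relabel and repeat until no twisted ribbon remains. If the graph now has Euler genus $2g$, then the bound $d\le2g$ shows that $2g$ further switches suffice. The total is at most $k$.

For the lower bound, let $n=2k$ and $j\le k$, and let $K_1,K_2,K_3$ denote absolute constants. A ribbon graph with $\sw(\tau_1)\le j$, witnessed by $\tau$, is determined by the following data:
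\begin{enumerate}
\item The isomorphism class of $(\tau_0,\tau_1,\tau)$. The number of rooted maps on a fixed surface grows at most exponentially in the number of edges \cite{BC86}. Listing the components in some order thus leaves at most $K_1^n$ classes. Fix a representative of each.
\item The image of $\tau_2$ in the representative. A switch of one pairing changes the number of orbits that it generates with $\tau$ by at most one. The number of pairings generating $n-i$ orbits with $\tau$ is the coefficient of $x^{n-i}$ in $x(x+2)\cdots(x+2n-2)$, which is at most $\binom ni(2n)^i$. There are thus at most $2^n(2n)^j$ choices.
\item The image of the label $1$, for which there are $2n$ choices. This determines all labels, as $\langle\tau_0,\tau_2\rangle$ is transitive.
\end{enumerate}
Hence, at most $K_2^kk^j$ ribbon graphs have $\sw(\tau_1)\le j$.

On the other hand, Lemma \ref{class} gives $|a_g(4g)|\ge2^{-24g}(4g)^{2g}$. Take $g=\lfloor(k-1)/2\rfloor$ and append $k-2g\in\{1,2\}$ twisted ribbons, each joining two new consecutive sides. This injects $a_g(4g)$ into $b_k(2k)$, where for $g=0$ we start from the empty pairing. Thus, $b_k(2k)$ has at least $K_3^{-k}k^k$ elements, as does $a_{k/2}(2k)$ for even $k$. In either set, the fraction with $\sw(\tau_1)\le j$ is at most $(K_2K_3)^kk^{j-k}$. This is at most $2^{-k}$ when $j\le k-Kk/\log k$ and $K\ge\log(2K_2K_3)$.
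\end{proof}

\subsection{Explicit Ribbon Graphs Needing More than $g+1$ Circles} \label{s4.3}

A cut can lower the genus only if it joins two corners of the same boundary. We finish with examples in which such cuts obstruct one another. In the notation of Lemma \ref{optimal}, let $f_1$ be the number of $x\in S$ with $\kappa(x)=\beta(x)$. This is the number of fixed points of $\alpha$, so $f\le(|S|+f_1)/2$, and \eqref{o1} gives
\begin{equation} \label{short}
c(\pi)-1=|\kappa|\ge2g+t-\frac{|S|+f_1}{2}.
\end{equation}
For each such $x$, the chord $\{x,\kappa(x)\}$ joins two labels in one cycle of $\phi$. These chords do not cross, by (F2).

\begin{proposition}[Explicit examples]
\begin{enumerate}
\item For $g\ge1$, the permutation $\pi(x)=x+2g+1\pmod{4g}$ has genus $g$ and $c(\pi)=2g$.
\item For $r\ge5$, let $\pi_r$ pair each odd $x$ with $x+2r+1$ modulo $n=2r(r+1)$. Then $\pi_r$ has genus $g=r(r-1)/2$ and $c(\pi_r)>g+1$.
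\item Any pairing $\pi$ obtained by triangulating the faces of the ribbon graph of $\pi_r$ with diagonals has the same genus $g$ and satisfies $c(\pi)\ge\frac32g-6r$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item Here, $\pi$ is a single cycle and $\phi(x)=x+2g$, so the genus is $g$ and $t\ge|S|/2$. The cycles of $\phi$ are diameters, any two of which cross, so $f_1\le2$. By \eqref{short}, $c(\pi)\ge2g$. Conversely, $\sigma(x)=4g+1-x$ lies in $\NC(4g)$ and has $2g$ cycles, while $\pi^{-1}\sigma(x)=2g-x$ has $2g+1$ cycles. Thus, $\pi\in\NC(\sigma)$.

\item We have $\phi(x)=x+2r+2$ for even $x$ and $\phi(x)=x-2r$ for odd $x$. Thus, $\#(\phi)=2r+1$, which gives the genus. We claim that
\begin{equation} \label{rank}
\kappa\in\NC(n)\textrm{ preserves each cycle of }\phi\implies|\kappa|\le2r-1.
\end{equation}
Write $\kappa=\kappa_0\kappa_1$, where $\kappa_0$ moves only even labels and $\kappa_1$ only odd labels. Both lie in $\NC(n)$, so $1_n\kappa_i^{-1}$ has $|\kappa_i|+1$ cycles. Now, $1_n\kappa_0^{-1}$ raises every residue modulo $2r+2$ by one. Its cycle lengths are thus multiples of $2r+2$, and so $|\kappa_0|\le r-1$. Working modulo $2r$ gives $|\kappa_1|\le r$, which proves \eqref{rank}.

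If $c(\pi_r)=g+1$, then an optimal cut has $|\kappa|=g$ and $\#(\phi\kappa^{-1})=\#(\phi)+g$. Write $\kappa^{-1}$ as a product of $g$ transpositions. Applied successively to $\phi$, each must split a cycle, so $\kappa$ preserves the cycles of $\phi$. This contradicts \eqref{rank}, as $g\ge2r$.

\item Regard the label $x$ as the corner between the half-edges $x$ and $x+1$, so that the cycles of $\phi$ list the corners of the faces. Project each corner of $\pi$ to the corner of $\pi_r$ containing it. The chords counted by $f_1$ project to non-crossing chords, each joining two distinct corners of a face of $\pi_r$. A projected chord is a side of at most two triangles, so it accounts for at most four values of $x$.

The projected chords form an outerplanar graph whose components are the blocks of a non-crossing partition, to which \eqref{rank} applies. A component with $v$ vertices has at most $2(v-1)$ edges. There are thus at most $4r$ projected chords, so $f_1\le16r$. Since $t\ge|S|/3$ and $|S|\le2|\kappa|$, inequality \eqref{short} gives $|\kappa|\ge2g-|\kappa|/3-8r$. Therefore, $c(\pi)>|\kappa|\ge\frac32g-6r$.
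\end{enumerate}
\end{proof}

\end{document}
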